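\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}

\title{Summed Penalties for Reactive Obstacle Avoidance Can Be Unsafe and Exponentially Slow: Lower Bounds and a Closed-Form Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe Penalty-based Feedback (SPF), due to Smaili and Berkane, is a smooth avoidance law that reacts to one obstacle at a time. Its authors suggest handling several close obstacles by adding one penalty per obstacle. We prove two limits on this extension, for penalties whose blending ratio is locally Lipschitz. First, if the penalty switches off when the nominal input points away from the obstacle, as in SPF, then two convex obstacles can cause a collision. Second, for every penalty, there is a 3D scene without traps in which progress is at most logarithmic in time. For the penalties used in SPF, the slowdown already occurs along a flat wall stored as a point cloud, when the nominal input meets the wall steeply enough. The distance covered by time $t$ is then asymptotically $r\tan\theta\,\log t$ in the limit of dense sampling, where $r$ is the safety radius and $\theta$ is the angle of incidence. We then merge the nearby obstacles into one virtual obstacle and apply SPF to it. This closed-form law is smooth on the open free space and keeps that set invariant, even when obstacles overlap. It makes the goal almost globally asymptotically stable if the constrained stationary points are finitely many, are regular, and satisfy a one-direction curvature condition. Along a row of $m$ discs in the plane, with a quadratic potential, it comes within unit distance of the goal in time $O(\log m)$, while the summed SPF penalties need time $e^{\Omega(m)}$.
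\end{abstract}

\section{Introduction}
\subsection{Motivation}
The SPF controller of Smaili and Berkane \cite{SB} penalizes the velocity component normal to the closest obstacle. It is smooth, explicit and safe. Under a curvature condition, it also makes the goal almost globally asymptotically stable (AGAS). These guarantees require the closest obstacle point to be unique wherever the penalty acts. This requirement fails in narrow passages, in corners, and along walls stored as points or occupied cells.

In \cite[Remark 2]{SB}, the authors propose to sum one penalty for each nearby obstacle. They name the possible creation of local minima as the difficulty and leave the extension open. We show that the sum has two other defects, which occur even where there is no local minimum. We then give a different extension for which safety and convergence can be proved.

\subsection{Related Work}
Curvature conditions for almost global convergence among separated obstacles appear in \cite{AK,PKR,SB24}. The version in \cite{SB} asks for only one favorable tangent direction. Several simultaneous constraints can be enforced by quadratic programs with control barrier functions \cite{Ames}, whose solutions are in general not smooth \cite{MAC}. A soft minimum of the constraints gives a single smooth constraint, but it alters the safe set \cite{MA}.

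Summing quadratic penalties amounts to summing rank-one terms in a Riemannian metric. This device underlies affine scaling \cite{Dikin} and Riemannian motion policies \cite{RMP}; see \cite{Geo} for geodesics of related penalty metrics. Exponential lower bounds are known for affine scaling \cite{MS}, for gradient descent past saddles \cite{Du}, and for softmax policy gradients \cite{Li}. Those are the closest precedents known to us, and they use specially built instances whose dimension grows. Our instances are evenly spaced rows of identical obstacles in dimension two or three. The underlying effect, geometric growth of the waiting times at successive rest points, is familiar from heteroclinic cycles \cite{Gau}.

The idea of merging many sample points into one virtual obstacle is taken from Huber, Slotine and Billard \cite{HSB}. We choose the weights so that the merged vector is the gradient of a logarithmic barrier, and we prove safety, a rate bound and AGAS for the resulting law. The AGAS proof uses Karmarkar's potential \cite{Kar} and a classical invariant-cone argument. The usual stable manifold argument \cite{Lee} does not apply directly, because the field is singular where obstacles meet.

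\subsection{Contributions and Organization of the Paper}
There are three contributions. First, the summed law is unsafe for every admissible penalty that has the directional switch of SPF (Theorem~\ref{th:unsafe}). Second, it can be exponentially slow, with or without that switch. For the SPF penalties, an exact identity gives a logarithmic law of motion along sampled flat walls at steep incidence, in every dimension (Theorem~\ref{th:wall}). In 3D, a logarithmic bound holds for all admissible penalties (Theorem~\ref{th:3d}). Third, the virtual-obstacle law is safe without any separation between obstacles. Under a local slope condition, it descends within a constant factor of the obstacle-free rate (Theorem~\ref{th:safe}). It is AGAS under a regularity assumption and an extension of the curvature condition to edges (Theorem~\ref{th:agas}). None of these results contradicts a theorem of \cite{SB}.

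Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:main} analyzes the two laws. Section~\ref{sec:ex} compares them on explicit 2D and 3D scenes, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean norm on $\R^n$, $n\ge2$, and $\mathbf I$ for the identity matrix. The Hessian of $f$ is $\mathbf H_f$, and $\operatorname{conv}$ denotes the convex hull. Logarithms are natural. In assumptions and proofs, smooth means $\mathcal C^\infty$, and a null set is a set of Lebesgue measure zero.

\section{Problem formulation}\label{sec:prob}
The robot is a ball of radius $R$ whose center obeys $\dot x=u$. Given a margin $\epsilon>0$ and an activation range $\mu>0$, put
\[
r:=R+\epsilon,\qquad \bar r:=r+\mu .
\]
The obstacles $\mathcal O_i$ form a locally finite family of closed sets. For a locally Lipschitz nominal input $\kappa_0$, define
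\[
d_i:=\operatorname{dist}(\cdot,\mathcal O_i)-r,\qquad \eta_i:=\nabla d_i,\qquad s_i:=\kappa_0^\top\eta_i .
\]
We call $\{d_i\le0\}$ the $i$th dilated obstacle. The practical free space is $\mathcal X_\epsilon:=\{d_i\ge0\ \forall i\}$, and the open free space is $\F:=\{d_i>0\ \forall i\}$.

\begin{assumption}\label{as:d}
Each $d_i$ is smooth on a neighborhood of $\{0\le d_i\le2\mu\}$.
\end{assumption}
This assumption is in force throughout. It concerns each obstacle separately, and it holds for points, lines, half-spaces and smooth convex bodies. It implies that $\mathcal X_\epsilon\setminus\F$ is null.

We describe a penalty $\psi$ through its blending ratio $\alpha=\psi/(1+\psi)$.

\begin{definition}\label{def:pen}
A penalty $\psi=\alpha/(1-\alpha)$ is \emph{admissible} if $\alpha:\R^2\to[0,1]$ is locally Lipschitz and
\[
\alpha(d,s)=0\ \text{ for } d\ge\mu,\qquad \alpha(d,s)<1\ \text{ for } d>0,\qquad \alpha(0,s)=1\ \text{ for } s\le0 .
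\]
An admissible penalty is
\begin{enumerate}
\item \emph{directional} if, for some $\nu>0$, $\alpha(d,s)=0$ whenever $s\ge\nu$;
\item \emph{saturated} if $\alpha(d,s)=\alpha(d,0)$ whenever $s\le0$;
\item \emph{standard} if $\alpha(d,s)=\phi_\mu(d)\phi_\nu(s)$, where each $\phi_q$, $q\in\{\mu,\nu\}$, is nonincreasing and of class $\mathcal C^l$ with $l\ge1$, equals $1$ exactly on $(-\infty,0]$, vanishes on $[q,\infty)$, and has a smooth restriction to $[0,q]$.
\end{enumerate}
\end{definition}
The cubic penalty of \cite[Remark 1]{SB} is standard, and standard penalties are directional and saturated. For any admissible penalty and fixed $s\le0$, the Lipschitz property gives $1/(1+\psi(d,s))\le Cd$ for small $d>0$. Hence
\begin{equation}\label{eq:div}
\int_0^\mu\psi(q,s)\,dq=\infty\qquad(s\le0).
\end{equation}

For one obstacle, SPF is $u=\kappa_0-\alpha(d,s)\,s\,\eta$. The extension of \cite[Remark 2]{SB} minimizes $\|u-\kappa_0\|^2+\sum_i\psi(d_i,s_i)(u^\top\eta_i)^2$. Wherever the penalties are finite, its solution is the \emph{summed law}
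\begin{equation}\label{eq:sum}
u=\Big(\mathbf I+\sum_i\psi(d_i,s_i)\,\eta_i\eta_i^\top\Big)^{-1}\kappa_0 .
\end{equation}
In $\F$, this field is locally Lipschitz and vanishes only where $\kappa_0$ does.

\begin{prob}
Decide whether some admissible penalty makes \eqref{eq:sum} both safe and efficient among close obstacles. If none does, find an extension of SPF that is.
\end{prob}

\section{Main Results}\label{sec:main}
We begin with safety. Each penalty in \eqref{eq:sum} is switched by the nominal input, but the actual velocity has been deflected by the other obstacles.

\begin{theorem}\label{th:unsafe}
Let $n=2$ and let $\psi$ be directional. For each of the following outcomes, there are two disjoint compact convex obstacles, a goal $x_d\in\F$, and a nonempty open set of initial states in $\F$ from which \eqref{eq:sum}, with $\kappa_0=x_d-x$, produces that outcome:
\begin{enumerate}
\item the robot leaves $\mathcal X_\epsilon$, although the dilated obstacles are disjoint discs;
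\item the body of the robot hits an obstacle.
\end{enumerate}
\end{theorem}
\begin{proof}
For Item 1, choose $d^*>0$ with $\alpha^*:=\alpha(d^*,-4\nu)>1/2$. Take point obstacles and a goal at
\[
c_1=(0,-r-d^*),\qquad c_2=r(\sin\beta,\cos\beta),\qquad x_d=(2\nu\cot\beta,-4\nu).
\]
For small $\beta>0$, we have $\|c_1-c_2\|>2r$ and $x_d\in\F$. At the origin, $d_1=d^*$, $s_1=-4\nu$, $d_2=0$ and $s_2=2\nu\cos\beta>\nu$. The second penalty therefore vanishes near the origin. At the origin itself,
\[
\dot d_2=\eta_2^\top(\kappa_0+4\nu\alpha^*\eta_1)=2\nu(1-2\alpha^*)\cos\beta<0 .
\]
So the trajectory through the origin crosses from $\F$ into $\{d_2<0\}$ transversally, as do all nearby trajectories.

For Item 2, write $x=(z,y)$. Let $\mathcal O_1$ be a smooth convex body whose dilation lies in $\{y\le0\}$ and contains $[-3\bar r,3\bar r]\times\{0\}$. Let $\mathcal O_2$ be the point $c=(0,R/2)$, and let $x_d=(\bar r,-H)$. On $Q:=[-3\bar r,0]\times(0,R/4)$,
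\[
\kappa_0^\top(x-c)\ge HR/4-12\bar r^2,\qquad \|x-c\|\le4\bar r .
\]
For large $H$, it follows that $s_2>\nu$ on $Q$, and also $x_d\in\F$. On $Q$, the closed loop is then
\[
\dot z=\bar r-z\ge\bar r,\qquad \dot y=-\big(1-\alpha(y,-H-y)\big)(H+y).
\]
Here $y$ decreases, and it stays positive by uniqueness of solutions. Every trajectory starting in $Q$ with $z<-2\bar r$ thus reaches $z=0$, where $\|x-c\|<R/2$.
\end{proof}

One could respond by removing the directional switch. The second defect does not depend on that switch.

Write $x=(z,y)\in\R^{n-1}\times\R$. A \emph{sampled wall} is a locally finite set of point obstacles $c_i=(z_i,0)$. It has \emph{mesh} $a<r$ over $\Omega\subset\R^{n-1}$ if every point of $\Omega$ is within distance $a$ of some $z_i$. Put $y_0:=\sqrt{r^2-a^2}$. For an admissible penalty, define on $\F$
\begin{equation}\label{eq:w}
w(d):=\int_d^\infty\frac{\psi(q,0)}{r+q}\,dq,\qquad S:=\sum_iw(d_i),\qquad
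\zeta:=\frac{\sum_iw(d_i)(z-z_i)}{1+S}.
\end{equation}
Only samples with $d_i<\mu$ contribute, so $\|\zeta\|\le\bar r$. By \eqref{eq:div}, $S\to\infty$ whenever some $d_i\to0$.

\begin{proposition}\label{pr:id}
Consider an admissible penalty and a sampled wall of mesh $a$ over $\Omega$. Let $f(t)=(f_z,f_y)$ be continuous with $f_y\le-\|f\|\cos\theta$, where $0\le\theta<\pi/2$. Suppose that $x(t)\in\F$ solves
\begin{equation}\label{eq:f}
\Big(\mathbf I+\sum_i\psi(d_i,0)\eta_i\eta_i^\top\Big)\dot x=f(t),
\end{equation}
with $z(t)\in\Omega$ and $0<y(0)\le\bar r$. Put $\tau(t):=\int_0^t\|f\|$. Then $y_0<y\le\bar r$ and
\begin{gather}
\frac{d}{dt}(S-\log y)=-\frac{f_y}{y},\qquad |\dot S|\le\frac{\|f\|}{y_0},\label{eq:S}\\
(1+S)\frac{d}{dt}(z-\zeta)=f_z+\dot S\,\zeta,\label{eq:p}\\
\|z(t)-z(0)\|\le2\bar r+\frac{2\bar r^2}{y_0\cos\theta}\,\log\frac{\bar r+\tau(t)}{y_0}.\label{eq:log}
\end{gather}
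\end{proposition}
\begin{proof}
Over $\Omega$, some sample satisfies $r^2<\|x-c_i\|^2\le a^2+y^2$. By continuity, $y>y_0$. If $y\ge\bar r$, all penalties vanish and $\dot y=f_y\le0$. Hence $y\le\bar r$ at all times.

Let $w_i:=w(d_i(x(t)))$. Since $\eta_i=(x-c_i)/(r+d_i)$, we have $\psi(d_i,0)\eta_i\eta_i^\top\dot x=-\dot w_i(x-c_i)$. Thus \eqref{eq:f} reads
\begin{equation}\label{eq:key}
\dot x=f+\sum_i\dot w_i\,(x-c_i).
\end{equation}
Its last component is $\dot y=f_y+y\dot S$, which is the identity in \eqref{eq:S}. The inverse of the matrix in \eqref{eq:f} is symmetric with eigenvalues in $(0,1]$, so $\|\dot x-f\|\le\|f\|$. This gives the inequality in \eqref{eq:S}. The remaining components of \eqref{eq:key} give
\[
\frac{d}{dt}\big[(1+S)\zeta\big]=\sum_i\dot w_i(z-z_i)+S\dot z=(1+S)\dot z-f_z,
\]
which is \eqref{eq:p}.

Put $\Lambda:=\log(\bar r/y_0)$. Integrating \eqref{eq:S} yields
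\begin{equation}\label{eq:Slow}
S\ge\max\{0,\ \tau\cos\theta/\bar r-\Lambda\}.
\end{equation}
Consequently,
\[
\int_0^t\frac{\|f\|}{1+S}\le\frac{\bar r}{\cos\theta}\Big(\Lambda+\log\big(1+\tau/\bar r\big)\Big)=\frac{\bar r}{\cos\theta}\log\frac{\bar r+\tau}{y_0}.
\]
The right side of \eqref{eq:p} has norm at most $2\bar r\|f\|/y_0$. Dividing by $1+S$, integrating, and using $\|\zeta\|\le\bar r$ proves \eqref{eq:log}.
\end{proof}

In \eqref{eq:p}, the quantity $1+S$ acts as a viscous friction coefficient. By \eqref{eq:S}, it accumulates the normal input that the wall has blocked. The longer the robot is pushed against the wall, the more slowly it slides.

\begin{theorem}\label{th:wall}
Consider \eqref{eq:sum} with a saturated penalty and a sampled wall of mesh $a$ over $\Omega$. Suppose that, on $\Omega\times[y_0,\bar r]$, the input $\kappa_0$ is bounded and makes an angle at most $\theta<\pi/2$ with $(0,-1)$, where $\sin\theta\le y_0/\bar r$. Let $x(0)\in\F$ with $z(0)\in\Omega$ and $0<y(0)\le\bar r$.
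\begin{enumerate}
\item As long as $z(t)\in\Omega$, the robot stays in $\F$ and \eqref{eq:log} holds with $\tau(t)=\int_0^t\|\kappa_0\|$.
\item Suppose also that $\Omega=\R^{n-1}$, that every ball of radius $\bar r$ contains at most $N$ samples, and that $\kappa_0\equiv(e\sin\theta,-\cos\theta)$ with $\|e\|=1$ and $a<y_0\sin\theta$. Then
\begin{equation}\label{eq:sharp}
\frac{y_0\sin\theta-a}{\cos\theta}\le\liminf_{t\to\infty}\frac{e^\top z(t)}{\log t}\le\limsup_{t\to\infty}\frac{e^\top z(t)}{\log t}\le\frac r{y_0}\cdot\frac{y_0\sin\theta+a}{\cos\theta}.
\end{equation}
Both bounds tend to $r\tan\theta$ as $a\to0$.
\end{enumerate}
If $\psi$ does not depend on $s$, the restriction $\sin\theta\le y_0/\bar r$ can be dropped.
\end{theorem}
\begin{proof}
If $y>y_0$ and $d_i<\mu$, the angle between $\eta_i$ and $(0,1)$ has cosine greater than $y_0/\bar r\ge\sin\theta$. Hence $s_i\le0$, and \eqref{eq:sum} takes the form \eqref{eq:f} with $f=\kappa_0(x(t))$. This is automatic if $\psi$ does not depend on $s$. By \eqref{eq:S}, $S$ is bounded on bounded time intervals, so no $d_i$ reaches zero. Item 1 follows from Proposition~\ref{pr:id}.

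For Item 2, \eqref{eq:Slow} gives $S\to\infty$. Fix $\delta>0$. The samples with $d_i\ge\delta$ contribute at most $Nw(\delta)$ to $S$. For large $t$, some $d_i$ is therefore below $\delta$, so $y<r+\delta$. Moreover,
\[
\|\zeta\|\le\sqrt{(r+\delta)^2-y_0^2}+\frac{\bar rNw(\delta)}{1+S}.
\]
Since $\delta$ is arbitrary, $y\le r+o(1)$ and $\|\zeta\|\le a+o(1)$. Now \eqref{eq:S} and \eqref{eq:p} give
\[
\frac{\cos\theta}{r}-o(1)\le\frac{1+S}{t}\le\frac{\cos\theta}{y_0}+o(1),\qquad
\Big|(1+S)\,e^\top\frac{d}{dt}(z-\zeta)-\sin\theta\Big|\le\frac a{y_0}+o(1).
\]
Dividing by $1+S$ and integrating proves \eqref{eq:sharp}, because $\zeta$ is bounded.
\end{proof}

The left inequality in \eqref{eq:sharp} shows that the robot is never trapped. The bounds in \eqref{eq:sharp} involve neither the penalty nor the dimension. For the values $r=0.4$ and $\mu=0.6$ used in \cite{SB}, with $\theta=20^\circ$ and a fine mesh, the asymptotic cost is a factor of about $10^3$ in time per unit length of wall. If the same wall is treated as one flat obstacle, SPF slides along it at the constant speed $\sin\theta$.

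We now turn to the remedy. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\mu]$ and to $0$ on $[2\mu,\infty)$. Call obstacle $i$ \emph{nearby} if $d_i<2\mu$. On $\F$, put
\begin{equation}\label{eq:g}
g:=\sum_i\frac{\chi(d_i)}{d_i}\,\eta_i,\qquad \hat d:=\frac1{\|g\|},\qquad \hat\eta:=\frac g{\|g\|},\qquad \hat s:=\kappa_0^\top\hat\eta .
\end{equation}
The \emph{virtual-obstacle law} is SPF, with a standard penalty, applied to this distance and bearing:
\begin{equation}\label{eq:virt}
u=\kappa_0-\phi_\mu(\hat d)\,\phi_\nu(\hat s)\,\hat s\,\hat\eta,
\end{equation}
with $u=\kappa_0$ where $g=0$. We will use the fact that
\[
g=-\nabla B,\qquad B:=\sum_i\int_{d_i}^\infty\frac{\chi(q)}q\,dq .
\]
The following condition says that a safe direction of progress is available.

\begin{definition}\label{def:slope}
The \emph{slope condition} with positive constants $(\sigma,\delta,N,\underline\kappa)$, $\sigma\le1$, holds at $x\in\F$ if no obstacle is nearby, or if all of the following hold. At most $N$ obstacles are nearby; $\|\kappa_0\|\ge\underline\kappa$; and some unit vector $v$ satisfies $v^\top\kappa_0\ge\sigma\|\kappa_0\|$ and $v^\top\eta_i\ge0$ for every nearby $i$ with $d_i\le\delta$.
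\end{definition}

\begin{theorem}\label{th:safe}
Let $\kappa_0$ be smooth. The law \eqref{eq:virt} has the following properties on $\F$.
\begin{enumerate}
\item It is of class $\mathcal C^l$ and satisfies $\|u\|^2\le\kappa_0^\top u$, so $\|u\|\le\|\kappa_0\|$. It equals SPF where only one obstacle is nearby. It equals $\kappa_0$ where every nearby obstacle has $s_i\ge\nu$.
\item With $C_\phi:=\max|\phi_\mu'|$, every solution starting in $\F$ satisfies, for all $i$,
\[
d_i(x(t))\ge\mu\exp\Big(-B(x(0))-C_\phi\int_0^t\|\kappa_0\|\Big).
\]
In particular, $\F$ is forward invariant.
\item Where the slope condition holds, $\kappa_0^\top u\ge c\,\|\kappa_0\|^2$, with
\[
c:=\min\Big\{\frac{\sigma^2}4,\ 1-\phi_\mu\Big(\frac{\sigma\delta}{2N}\Big),\ 1-\phi_\nu\Big(\frac{\underline\kappa}2\Big)\Big\}>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\hat\alpha:=\phi_\mu(\hat d)\phi_\nu(\hat s)$. The law is $\mathcal C^l$ where $g\ne0$, and it equals $\kappa_0$ where $\|g\|<1/\mu$. Also $\kappa_0^\top u-\|u\|^2=\hat\alpha(1-\hat\alpha)\hat s^2\ge0$. If only obstacle $i$ is nearby, then $(\hat d,\hat\eta)=(d_i,\eta_i)$ when $d_i\le\mu$, and $u=\kappa_0$ otherwise. If every nearby obstacle has $s_i\ge\nu$, then $\kappa_0^\top g\ge\nu\|g\|$. This proves Item 1.

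Where $g\ne0$,
\begin{equation}\label{eq:B}
\dot B=-g^\top u=-(1-\hat\alpha)\hat s/\hat d .
\end{equation}
This is nonpositive if $\hat s\ge0$. If $\hat s<0$, then $1-\hat\alpha=1-\phi_\mu(\hat d)\le C_\phi\hat d$. So $\dot B\le C_\phi\|\kappa_0\|$ everywhere. Item 2 follows because $B\ge\log(\mu/d_i)$ for each $i$.

For Item 3 we may assume $g\neq0$. We have
\[
\kappa_0^\top u=\|\kappa_0\|^2-\hat\alpha\hat s^2\ge\max\big\{(1-\hat\alpha)\|\kappa_0\|^2,\ \|\kappa_0-\hat s\hat\eta\|^2\big\}.
\]
The first term suffices if $\hat d\ge\sigma\delta/(2N)$ or $\hat s\ge\|\kappa_0\|/2$. If $0\le\hat s<\|\kappa_0\|/2$, the second term is at least $\frac34\|\kappa_0\|^2$. In the remaining case, $\hat s<0$ and $v^\top\hat\eta\ge-N\hat d/\delta\ge-\sigma/2$. Then $v^\top(\kappa_0-\hat s\hat\eta)\ge\sigma\|\kappa_0\|/2$, and the second term suffices again.
\end{proof}

Theorem~\ref{th:safe} needs no separation between obstacles and no independence of their normals. To study convergence, we specify the nominal input.

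\begin{assumption}\label{as:V}
There are finitely many obstacles, and $\kappa_0=-\nabla V$. The potential $V$ is smooth, radially unbounded and positive definite about $x_d\in\F$, and it has no other critical point.
\end{assumption}
Let $I(x):=\{i:d_i(x)=0\}$. The constrained stationary points are
\[
\E:=\big\{x\in\mathcal X_\epsilon\setminus\F:\ 0\in\operatorname{conv}\big(\{\kappa_0(x)\}\cup\{\eta_i(x):i\in I(x)\}\big)\big\}.
\]
This set depends only on $V$ and the obstacles.

\begin{definition}
A point $\bar x\in\E$ is \emph{regular} if the normals $\eta_i(\bar x)$, $i\in I(\bar x)$, are linearly independent and $\nabla V(\bar x)=\sum_{i\in I(\bar x)}\lambda_i\eta_i(\bar x)$ with all $\lambda_i>0$. It satisfies the \emph{curvature condition} if some $v$ orthogonal to these normals has
\begin{equation}\label{eq:curv}
v^\top\Big(\sum_{i\in I(\bar x)}\lambda_i\mathbf H_{d_i}(\bar x)-\mathbf H_V(\bar x)\Big)v>0 .
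\end{equation}
\end{definition}
On a single obstacle, regularity is automatic and \eqref{eq:curv} is the condition of \cite[Theorem 3]{SB}.

\begin{theorem}\label{th:agas}
Under Assumption~\ref{as:V} and the law \eqref{eq:virt}, the goal is asymptotically stable, and every trajectory starting in $\F$ approaches $\E\cup\{x_d\}$. If $\E$ is finite and each of its points is regular and satisfies \eqref{eq:curv}, then almost every trajectory starting in $\F$ converges to $x_d$.
\end{theorem}
\begin{proof}
In $\F$ we have $\hat\alpha<1$, so $\dot V=-\kappa_0^\top u<0$ except at $x_d$. Hence the goal is asymptotically stable. Trajectories are bounded, have bounded speed, and exist for all time by Theorem~\ref{th:safe}.

Suppose that a trajectory has a limit point $p\notin\E\cup\{x_d\}$. By strict separation, some $v$ has positive inner product with $\kappa_0(p)$ and with each $\eta_i(p)$, $i\in I(p)$. The slope condition then holds with fixed constants on the part of $\F$ in a ball about $p$. There, $\dot V$ is bounded above by a negative constant. Since its speed is bounded, the trajectory spends infinite time in that ball, which contradicts $V\ge0$.

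If $\E$ is finite, each trajectory converges, because its limit set is connected. It remains to show that each $\bar x\in\E$ attracts only a null set. Number the obstacles so that $I(\bar x)=\{1,\dots,k\}$. Near $\bar x$,
\[
B=-\sum_{i\le k}\log d_i+B_0,\qquad g=\sum_{i\le k}\frac{\eta_i}{d_i}-\nabla B_0,
\]
where $B_0$ is smooth. Put $\ell:=\sum_{i\le k}\lambda_id_i$ and $\omega_j:=\log\frac{\lambda_jd_j}{\lambda_kd_k}$ for $j<k$. Define
\[
P(\omega):=\log\Big(1+\sum_je^{\omega_j}\Big)-\frac1k\sum_j\omega_j=\log\ell-\frac1k\sum_{i\le k}\log(\lambda_id_i).
\]
This function has a positive definite Hessian and a critical point at $0$. So it is radially unbounded, with a unique and nondegenerate minimum at $0$. When $k=1$, omit $\omega$ and Step 1.

\emph{Step 1: if $x(t)\to\bar x$, then $\omega(t)\to0$.} First take any sequence in $\F$ along which $x\to\bar x$ and $u\to0$. Independence of the normals shows that $\hat d\to0$ and that the ratios $\hat d/d_i$, $i\le k$, are bounded. Along a subsequence on which these ratios tend to $q_i$, the unit vector $\hat\eta$ tends to $\sum q_i\eta_i(\bar x)$. Since $\kappa_0-u$ is parallel to $\hat\eta$, this limit is parallel to $\nabla V(\bar x)$. Thus $(q_i)$ is a nonzero multiple of $(\lambda_i)$, and $\omega\to0$. It follows that, for each $\beta>0$, $\|u\|$ is bounded away from zero at points near $\bar x$ with $\|\omega\|\ge\beta$.

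Along a trajectory tending to $\bar x$, Theorem~\ref{th:safe} and its proof give
\[
\dot\ell=(\nabla V+o(1))^\top u\le-\|u\|^2+o(1),\qquad
\dot P=\frac{\dot\ell}{\ell}+\frac{\dot B-\dot B_0}k\le\frac{\dot\ell}{\ell}+C .
\]
Since $\ell\to0$, we have $\dot P\le-1$ at all sufficiently late times at which $\|\omega\|\ge\beta$. Hence $\limsup P\le\max_{\|\omega\|\le\beta}P$. Letting $\beta\to0$ proves the claim.

\emph{Step 2: coordinates that resolve the edge.} Let $\Sigma:=\{d_1=\dots=d_k=0\}$, a smooth manifold near $\bar x$. Take a chart of $\Sigma$ that is centered and orthonormal at $\bar x$. Let $\xi(x)$ be the coordinates of the point of $\Sigma$ nearest to $x$. Then $(\xi,d_1,\dots,d_k)$ is a chart of $\R^n$, and $D\xi\,\eta_i=0$ on $\Sigma$ for $i\le k$. Put
\[
b:=B/k,\qquad \varrho:=e^{-b}=(d_1\cdots d_k)^{1/k}e^{-B_0/k}.
\]
Each $d_i$, $i\le k$, equals $(d_1\cdots d_k)^{1/k}$ times a positive smooth function of $\omega$. By the inverse function theorem, $x$ and the positive ratios $\delta_i:=d_i/\varrho$ are smooth functions of $(\xi,\omega,\varrho)$ near the origin, up to and including $\varrho=0$.

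Hence $\varrho g$ is smooth in these variables, and at the origin it is a positive multiple of $\nabla V(\bar x)$. So $\hat\eta$ and $\hat d/\varrho$ are smooth, and $\hat s<0$. Since $\phi_\mu'(0)=0$, the factor $1-\hat\alpha$ is $\varrho^2$ times a smooth function. Using \eqref{eq:B}, the closed loop becomes
\begin{equation}\label{eq:blow}
\dot\xi=F(\xi,\omega,\varrho),\qquad \dot b=\varrho\,E(\xi,\omega,\varrho),\qquad \dot\omega=e^{b}\,G(\xi,\omega,\varrho),
\end{equation}
where $E,F,G$ are smooth for $\varrho\ge0$.

At $\varrho=0$, the vector $\hat\eta$ is normal to $\Sigma$. Thus $F(\xi,\omega,0)$ is the negative gradient of $V|_\Sigma$ and does not depend on $\omega$. Its linearization $A$ at $\xi=0$ is the symmetric matrix of the form \eqref{eq:curv}, so it has a positive eigenvalue.

At $\xi=0$ and $\varrho=0$, the normals are frozen at $\bar x$. Identify $(\delta_i)$ with the vector in their span whose inner product with $\eta_i(\bar x)$ is $\delta_i$. Then $\omega$ parametrizes the hypersurface $\prod\delta_i=e^{B_0(\bar x)}$, whose unit normal is $\hat\eta$. Therefore $G(0,\cdot,0)$ is the negative gradient field of $\sum\lambda_i\delta_i$ on this hypersurface. That function is a positive constant times $e^{P(\omega)}$. Hence $G(0)=0$ and $J:=\partial_\omega G(0)$ is Hurwitz. Choose an inner product for $\omega$ in which $\langle\omega,J\omega\rangle\le-c_0\|\omega\|^2$ with $c_0>0$.

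\emph{Step 3: an invariant cone.} In the coordinates $(\xi,\omega,b)$, the set
\[
U:=\{\|\xi\|<\beta,\ \|\omega\|<\beta,\ e^{-b}<\beta\}
\]
is convex. Let $\Delta=(\Delta\xi,\Delta\omega,\Delta b)$ be the difference of two solutions that stay in $U$. Integrate the Jacobian of \eqref{eq:blow} along the segment between them, using $\partial_b=-\varrho\,\partial_\varrho$. This gives
\begin{align*}
\tfrac{d}{dt}\Delta\xi&=A\,\Delta\xi+O(\beta\|\Delta\|),\qquad \tfrac{d}{dt}\Delta b=O(\beta\|\Delta\|),\\
\tfrac{d}{dt}\Delta\omega&=\Gamma(t)\big[J\,\Delta\omega+\partial_\xi G(0)\,\Delta\xi+O(\beta\|\Delta\|)\big],
\end{align*}
where $\Gamma>0$ is the mean of $e^b$ on the segment. The implied constants do not depend on $\beta$.

Split $\xi=(\xi_+,\xi_-)$ according to the positive and nonpositive eigenvalues of $A$, and let $a_0$ be the least positive eigenvalue. Put $W:=\|\Delta\xi_+\|$ and fix $K>\|\partial_\xi G(0)\|/c_0$. Consider the cone
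\[
W>0,\qquad \|\Delta\xi_-\|\le W,\qquad |\Delta b|\le W,\qquad \|\Delta\omega\|\le KW .
\]
For small $\beta$, we have $\dot W\ge a_0W/2$ in this cone. When $\|\Delta\xi_-\|$ or $|\Delta b|$ equals $W$, its derivative is at most $a_0W/4$. When $\|\Delta\omega\|=KW$, its derivative is negative. So the cone is forward invariant, and $W$ grows exponentially in it. This is impossible, since $W<2\beta$.

Two distinct points that differ only in $\xi_+$ therefore cannot both have forward orbits in $U$. The Borel set $Z$ of points whose forward orbit stays in $U$ is thus null, by Fubini's theorem. By Step 1, a trajectory tending to $\bar x$ lies in $Z$ at some integer time. The flow maps are $\mathcal C^1$ diffeomorphisms onto their images, so such trajectories start in a null set.
\end{proof}

\begin{rem}[Sharpness of the curvature condition]
Suppose that the form \eqref{eq:curv} is negative definite at a regular point, or that $n$ obstacles are active there. Then the point is a strict local minimizer of $V$ on $\mathcal X_\epsilon$, by the second-order sufficient condition. It traps an open set of initial states under every safe law that does not increase $V$. Apart from degenerate cases, Theorem~\ref{th:agas} therefore gives AGAS whenever any such law does.
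\end{rem}

\begin{rem}[Regularity at edges]
At a boundary point with one active obstacle, \eqref{eq:virt} tends to the SPF value. It need not extend continuously to points where obstacles meet, which no trajectory from $\F$ reaches in finite time. No law with the same boundary values can avoid this. At a transversal edge with $s_1,s_2<0$, the limits $\kappa_0-s_1\eta_1$ and $\kappa_0-s_2\eta_2$ differ.
\end{rem}

\begin{rem}[Rescaling the speed]
Speeding up \eqref{eq:sum} does not change its paths. For the cubic penalty, $\psi(d,0)\le\mu^2/d^2$. In the setting of Theorem~\ref{th:wall}, Item 2, this gives $S\le N\mu^2/(r\min_id_i)$. By \eqref{eq:log} and \eqref{eq:Slow}, $\min_id_i$ is then exponentially small in the distance covered along the wall, whatever the speed.
\end{rem}

\section{Comparison in 2D and 3D}\label{sec:ex}
We compare the two laws by proof, on two explicit scenes. Both use one observation about a sampled wall of mesh $a\le r/2$. With $\delta:=a^2/r$, every $x\in\F$ over $\Omega$ satisfies
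\begin{equation}\label{eq:close}
|y|\ge r/2,\qquad\text{and}\qquad \|z-z_i\|\le2a\ \text{ whenever } d_i\le\delta .
\end{equation}
Indeed, $|y|>y_0$ and $(r+\delta)^2-y_0^2\le4a^2$.

For the 2D scene, set
\[
a:=\frac{r^2}{200\,\bar r},\qquad L:=(m-1)a,\qquad H:=\frac{6L\bar r}{r}.
\]
Place $m$ point obstacles at $(L+2aj,0)$, $0\le j<m$. They form a sampled wall of mesh $a$ over $\Omega=[L,3L]$. Take $x_d=(0,-H)$, $V=\frac12\|x-x_d\|^2$ and $\kappa_0=-\nabla V$.

\begin{theorem}\label{th:2d}
For all sufficiently large $m$ and all $x(0)\in[2L,5L/2]\times[r+2\mu,L]$, the following hold.
\begin{enumerate}
\item Under \eqref{eq:sum} with any saturated penalty, $\|x(t)-x_d\|>H$ for $0\le t\le e^{c_1m}$, where $c_1>0$ depends only on $r$ and $\mu$.
\item Under \eqref{eq:virt}, $\|x(t)-x_d\|\le e^{-c_2t}\|x(0)-x_d\|$ for all $t\ge0$, where $c_2>0$ does not depend on $m$. The robot is within unit distance of the goal after time $O(\log m)$.
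\end{enumerate}
\end{theorem}
\begin{proof}
Under \eqref{eq:sum}, the robot moves straight toward the goal until $y=\bar r$. Since $H\ge6L$, at that moment $12L/7\le z\le5L/2$. On $\Omega\times[y_0,\bar r]$, we have $\|\kappa_0\|\le2H$, and the sine of the angle of incidence is at most $3L/H=r/(2\bar r)\le y_0/\bar r$. So Theorem~\ref{th:wall} applies. Leaving $\Omega$ requires a displacement of at least $L/2$. By \eqref{eq:log}, this takes a time $t$ with $L/2\le C\log(2+Ht)$, where $C$ depends only on $r$ and $\mu$. Until then $y>0$. Since $L$ and $H$ are proportional to $m-1$, Item 1 follows.

Under \eqref{eq:virt}, $u=\kappa_0$ until $y=r+2\mu$. From then on,
\[
2V\le25L^2/4+(H+r+2\mu)^2 .
\]
Consider a later point at which an obstacle is nearby, so that $|y|<r+2\mu$. For large $m$, the bound on $V$ forces $z<3L$. We also have $z\ge L/2$ and $1\le\|\kappa_0\|\le2H$. Put
\[
v_0:=\big(-1,\ (4a/r)\operatorname{sgn}y\big).
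\]
If $d_i\le\delta$, then $v_0^\top(x-c_i)\ge0$. For $z\in\Omega$ this follows from \eqref{eq:close}, and for $z<L$ it follows from $z<z_i$. Moreover,
\[
v_0^\top\kappa_0\ge L/2-8aH/r\ge L/4,\qquad \|v_0\|\le2 .
\]
The slope condition therefore holds with $\sigma=r/(96\bar r)$, $\underline\kappa=1$, and with $\delta$ and $N$ depending only on $r$ and $\mu$. Theorem~\ref{th:safe} gives $\dot V\le-2c_2V$. Finally, $\|x(0)-x_d\|=O(m)$.
\end{proof}

Theorem~\ref{th:2d} leaves open whether a penalty with a well-chosen dependence on $s$ could avoid the slowdown. The 3D scene excludes this, because every $s_i$ is constant in it.

Write $x=(z,y,h)$ and take $\kappa_0\equiv(0,0,-1)$, the negative gradient of the height $h$. With $a:=r/8$, the obstacles are the vertical lines through $(2aj,0,0)$, $j\in\mathbb Z$, together with one half-space for which
\[
d_*(x)=\frac{z-y}2+\frac h{\sqrt2}.
\]
The scene is a row of posts standing on a ramp.

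\begin{theorem}\label{th:3d}
In this scene, let $x(0)\in\F$ with $|z(0)|\le r$ and $0<y(0)\le\bar r$.
\begin{enumerate}
\item Under \eqref{eq:sum} with any admissible penalty, the robot stays in $\F$ and $h(t)\ge-C\log(2+t)$ for all $t\ge0$, where $C$ depends only on $r$ and $\mu$.
\item Under \eqref{eq:virt}, $h(t)\le h(0)-ct$ for all $t\ge0$, for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The posts have horizontal normals, so $s_i=0$. Let $M$ be the $2\times2$ matrix in \eqref{eq:f} for the planar wall formed by their cross-sections. The ramp has normal $(e,1)/\sqrt2$, where $e:=(1,-1)/\sqrt2$, and penalty $\psi_*:=\psi(d_*,-1/\sqrt2)$. With $\lambda:=-\psi_*\dot d_*/\sqrt2$, the law \eqref{eq:sum} reads
\[
M\,(\dot z,\dot y)^\top=\lambda e,\qquad \dot h=\lambda-1 .
\]
Substituting these expressions into $\dot d_*$ and solving for $\lambda$ gives
\[
\lambda=\frac{\psi_*}{2+\psi_*(1+e^\top M^{-1}e)}\in[0,1).
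\]
So the horizontal motion satisfies Proposition~\ref{pr:id} with $f=\lambda e$, $\theta=\pi/4$ and $\tau(t)\le t$. Both $S$ and $\int_{d_*}^\infty\psi(q,-1/\sqrt2)\,dq$ have bounded time derivatives, the latter being $\sqrt2\lambda$. By \eqref{eq:div}, the robot stays in $\F$ for all time. Now $d_*>0$ and $y>0$ imply $h>-z/\sqrt2$, and \eqref{eq:log} proves Item 1.

For Item 2, take the unit vector $v:=\frac67\big(1,\frac12\operatorname{sgn}y,-\frac13\big)$. By \eqref{eq:close}, $v^\top\eta_i\ge0$ for every post with $d_i\le\delta$. For the ramp, $v^\top\nabla d_*\ge\frac67\big(\frac14-\frac1{3\sqrt2}\big)>0$. Since $v^\top\kappa_0=2/7$, the slope condition holds throughout $\F$ with fixed constants. Theorem~\ref{th:safe} gives $\dot h\le-c$.
\end{proof}

The row is infinite only for convenience. Both laws are local, so the same trajectories occur in a row of $m$ posts centered at the origin until the robot approaches an end. A descent by a small fixed multiple of $m$ then takes time $O(m)$ under \eqref{eq:virt}, and time $e^{\Omega(m)}$ under \eqref{eq:sum} for every admissible penalty.

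\section{Conclusion}\label{sec:con}
Adding one penalty per obstacle does not extend SPF to close obstacles. Every directional penalty allows collisions, and every admissible penalty allows exponential delays in 3D. Merging the obstacles before applying the penalty avoids both failures. The resulting law is explicit, smooth on the open free space, and safe. It is AGAS when the constrained stationary points are finitely many, are regular, and satisfy the one-direction curvature condition.

Our lower bounds concern first-order dynamics and penalties that depend only on their own obstacle's $d_i$ and $s_i$. They do not cover rules that select which penalties are active. The exact identity also uses coplanar samples, and the corresponding law of motion for curved or noisy walls remains open.

\end{document}
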